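# All-or-nothing universality of randomly generated reservoirs with finite-dimensional output

Claude

*Autonomous unpublished manuscript*

**Abstract.** Universal reservoirs with a finite-dimensional output are known to exist, but the known example is obtained by inverting a space-filling curve. Reservoirs used in practice are generated at random. We ask whether random generation can produce a universal reservoir with a finite-dimensional output, and we answer this question completely for sums of threshold units. The units have random delays, random thresholds, and Gaussian output weights, and the $k$th weight is scaled by a gain $\gamma_k$. For every positive, non-increasing, summable gain sequence, the outcome is decided by the series $\sum_k(\log\gamma_k)^4/k^3$. If it diverges, the reservoir is almost surely universal, even with a single output. If it converges, then almost surely no readout can approximate any nonconstant fading-memory target, whatever the number of outputs. For the gains $\gamma_k=\exp(-c\sqrt k)$, the random reservoir also attains the best order of approximation that is possible for any reservoir with a finite-dimensional output.

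**Keywords** Reservoir computing, Universal approximation, Random reservoir, Neighborhood separation property

Reservoir computing (RC) approximates a dynamical system by passing the input through a fixed system, the reservoir, and training a static readout of its outputs [1,2]. Much of the appeal of RC is that the reservoir does not have to be designed. It is drawn at random once and then used for many tasks.

A reservoir is called finite if it has finitely many outputs. It is called universal if polynomial readouts of these outputs approximate every fading-memory target uniformly. Sugiura et al. [3] showed that the neighborhood separation property (NSP) is sufficient for universality on bounded Lipschitz inputs. In [4], they proved that no finite reservoir has both fading memory and the separation property, whereas a single-output reservoir with the NSP exists. Their example comes from the Hahn–Mazurkiewicz theorem and the axiom of choice, and they suggested that chaos underlies its universality. They later showed that the NSP is also necessary and forces a dense set of discontinuities [5]. Roig et al. [6] extended the NSP criterion to discrete time and studied a finite-resolution version of it numerically for random networks.

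These results do not say whether a universal finite reservoir can be drawn at random, and neither does the existing theory of random reservoirs. In the bounds of Gonon et al. [7], the number of outputs grows with the required accuracy. In almost-sure embedding theorems [8–10], the number of outputs is fixed, but the inputs come from a finite-dimensional source. The space of Lipschitz inputs is infinite-dimensional, which is the obstruction found in [4].

In this paper, we study a simple random reservoir that has the required discontinuities. Each unit compares a randomly delayed input with a random threshold, and the $m$ outputs are Gaussian combinations of the units with gains $\gamma_k$. We obtain three results, governed by the series

$$\mathcal S=\sum_{k=1}^{\infty}\frac{(\log\gamma_k)^4}{k^3}.\tag{1}$$

First, if $\mathcal S=\infty$, the reservoir almost surely approximates every target (Theorem 1). Second, for $\gamma_k=\exp(-c\sqrt k)$, readouts of degree $r$ approximate Lipschitz targets with error $O(1/\log r)$, and no finite reservoir achieves a better order (Theorem 2). Third, if $\mathcal S<\infty$, the reservoir almost surely approximates only the constants (Theorem 3). For example, gains equal to $\exp(-\sqrt k/(\log k)^\beta)$ for large $k$ give universality if and only if $\beta\le1/4$. To our knowledge, neither this dichotomy nor the almost-sure universality of a finite reservoir on the full input space has been established before.

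The proofs use several existing ideas. Threshold units are standard random features [11], and storing infinitely many bits in one real number with geometric weights is classical [12]. We prove injectivity by a union bound, as in [8], and absolute continuity by the Fourier method of Kahane [13]. Our covering lemma is a variant of the entropy estimates in [14,15]. Worst-case entropy alone does not locate the transition. We combine it with the principle of Dorronsoro [16] and Jones [17] that the deviations of a Lipschitz function from linearity are square-summable over scales. This is the source of the fourth power in Eq. (1).

We begin by defining the random reservoir. We then treat the divergent case, including the optimal rate, and afterwards the convergent case. The last section concludes the paper.

## Reservoir computing with a randomly generated finite reservoir

The first subsection recalls the setting of [3,4]. The second defines the random reservoir.

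### Condition for universality

Let $A\subset\mathbb R^n$ be a compact convex set with more than one point, and let $K>0$. After rescaling the input, we assume that $A\subset(-1,1)^n$. We fix $a_0,a_1\in\mathbb R^n$ with $a_0\pm a_1\in A$ and $0<\|a_1\|\le K$. The set of input histories is

$$V=\{v:(-\infty,0]\to A\mid \|v(t)-v(t')\|\le K|t-t'|\text{ for all }t,t'\le0\}.$$

Let $v^{[t]}$ be the restriction of $v\in V$ to $[-t,0]$, with $v^{[\infty]}=v$, and let $\lambda(v^{[t]})=t$ be its length. We write $V^{\rm res}$ for the set of restrictions of finite length, and $\overline{V^{\rm res}}=V^{\rm res}\cup V$. For $v\in\overline{V^{\rm res}}$, we define the extension $\bar v\in V$ by $\bar v(-\tau)=v(-\min\{\tau,\lambda(v)\})$.

The fading-memory metric of [3,4] makes $V$ and $\overline{V^{\rm res}}$ compact. We only need its topology: $v_i\to v$ if and only if $\lambda(v_i)\to\lambda(v)$ in $[0,\infty]$ and $\bar v_i\to\bar v$ uniformly on bounded intervals.

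Causal time-invariant operators on bi-infinite time (BIT) correspond to functionals on $V$. Causal operators on right-infinite time (RIT) correspond to functionals on $V^{\rm res}$ [4]. To treat both cases, we let $X$ denote either $V$ or $V^{\rm res}$. A *target* is a uniformly continuous functional $f^*:X\to\mathbb R$, and we extend it continuously to the closure $\overline X$. These are the target classes of [4].

**Definition 1** A reservoir with $m$ outputs is a bounded map $f:X\to\mathbb R^m$. It *approximates* a target $f^*$ if, for every $\varepsilon>0$, some polynomial $p$ satisfies $|f^*-p\circ f|<\varepsilon$ on $X$. It is *universal* if it approximates every target.

The NSP states that any two distinct points of $\overline X$ have neighborhoods whose intersections with $X$ are mapped to sets with disjoint closures. To obtain rates, we use the following quantitative form of the passage from separation to approximation. It is McShane's extension formula.

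**Proposition 1** *Suppose that $\sup f^*-\inf f^*\le1$ and that $\|f(v)-f(v')\|\le\delta$ implies $|f^*(v)-f^*(v')|\le\varepsilon$. Then a $(1/\delta)$-Lipschitz function $p_0:\mathbb R^m\to\mathbb R$ satisfies $|f^*-p_0\circ f|\le\varepsilon$ on $X$.*

**Proof of Proposition 1** Set $p_0(x)=\inf_{v'\in X}\{f^*(v')+\|x-f(v')\|/\delta\}$. Taking $v'=v$ gives $p_0(f(v))\le f^*(v)$. At $x=f(v)$, the terms with $\|f(v)-f(v')\|\le\delta$ are at least $f^*(v)-\varepsilon$, and the other terms are at least $f^*(v)$. □

### Random threshold reservoir

Let $\rho$ be a continuous positive probability density on $[0,\infty)$ with $\rho(\tau)\le C_\rho(1+\tau)^{-4}$, such as an exponential density. Let the gains satisfy

$$1\ge\gamma_1\ge\gamma_2\ge\cdots>0,\qquad \Gamma=\sum_k\gamma_k<\infty,$$

and put $\varphi(k)=\log(1/\gamma_k)$. The bound $\gamma_1\le1$ is only a normalization.

**Definition 2** For each $k\ge1$, draw a channel $\ell_k$ uniformly from $\{0,\dots,n\}$, a delay $\tau_k$ with density $\rho$, a threshold $b_k$ uniformly from $[-1,1]$, and a standard Gaussian vector $\xi_k\in\mathbb R^m$. All draws are independent. The *random threshold reservoir* is defined on $\overline{V^{\rm res}}$ by

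$$f(v)=\sum_{k=1}^\infty\gamma_k\xi_kh_k(v),\qquad 
h_k(v)=\begin{cases}\mathbf 1[\bar v_{\ell_k}(-\tau_k)>b_k]&(\ell_k\ge1),\\ \mathbf 1[\lambda(v)>\tau_k]&(\ell_k=0).\end{cases}\tag{2}$$

The units of channel $0$ are timers. They are needed because RIT targets may depend on the elapsed time, and they are constant in the BIT case.

Almost surely $\sum_k\gamma_k\|\xi_k\|<\infty$, so $f$ is bounded and Borel. We take the probability space to be complete. Events that assert the existence of an input are then measurable, because images of Borel sets under Borel maps are analytic and hence universally measurable [18].

We say that unit $k$ *separates* $v$ and $v'$ if $h_k(v)\ne h_k(v')$. For $v,v'\in V$, this has probability

$$D(v,v')=\frac1{2(n+1)}\int_0^\infty\rho(\tau)\sum_{\ell=1}^n|v_\ell(-\tau)-v'_\ell(-\tau)|\,d\tau\le1.\tag{3}$$

## Reservoirs with rapidly decaying gains

In the first subsection, we count the responses that the first $k$ units can give. In the second, we prove universality when $\mathcal S=\infty$. In the third, we determine the optimal rate.

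### Number of response patterns

We first move the inputs to a bounded interval. For $v\in\overline{V^{\rm res}}$, define

$$z(x)=x^2\,\bar v(1-1/x)\quad(0<x\le1),\qquad z(0)=0.$$

This function is $(K+2\sqrt n)$-Lipschitz. Put $x_k=1/(1+\tau_k)$ and $y_k=x_k^2b_k$. For $\ell_k\ge1$, we have $h_k(v)=\mathbf 1[z_{\ell_k}(x_k)>y_k]$. On its support, the density of $(x_k,y_k)$ equals $\rho(1/x-1)/(2x^4)$, which is at most $C_\rho/2$.

Let $\Pi_iz$ be the piecewise linear interpolant of $z$ at the multiples of $2^{-i}$. Put $\Delta_0z=\Pi_0z$ and $\Delta_iz=\Pi_iz-\Pi_{i-1}z$ for $i\ge1$. We measure the roughness of $v$ near the scale $2^{-j}$ by

$$\sigma_j(v)=\sup_{i\ge0}2^{-|i-j|/4}\,\|(\Delta_iz)'\|_{L^2}\qquad(j\ge0).$$

**Lemma 1** *Every $v\in\overline{V^{\rm res}}$ satisfies $\sum_j\sigma_j(v)^2\le B^2$, where $B=\sqrt6\,(K+2\sqrt n)$.*

**Proof of Lemma 1** The functions $(\Delta_iz)'$ are the dyadic martingale differences of $z'$, so their squared norms sum to at most $(K+2\sqrt n)^2$. Bound the supremum in $\sigma_j(v)^2$ by a sum, and use $\sum_{l\in\mathbb Z}2^{-|l|/2}<6$. □

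Lemma 1 means that one input cannot be rough at many scales. We next show that the inputs that are not rough at a given scale produce few responses. A *strip* is a set $\{(x,y)\mid 0\le x\le1,\ g_-(x)\le y\le g_+(x)\}$ with Borel functions $g_-\le g_+$.

**Lemma 2** *Let $N=2^j$ and $\sigma>0$. There is a family of at most $e^{13N}$ strips, each of area at most $14\sigma/N$, with the following property. If a Lipschitz function $z:[0,1]\to\mathbb R$ satisfies $z(0)=0$ and $\|(\Delta_iz)'\|_{L^2}\le\sigma2^{|i-j|/4}$ for all $i$, then one of the strips contains its graph.*

**Proof of Lemma 2** By scaling, we assume that $\sigma=1$. For positive integers $d$ and $M$, the number of vectors in $\mathbb Z^d$ with $\ell^1$-norm at most $dM$ is at most

$$2^d\binom{dM+d}{d}\le(4eM)^d.\tag{4}$$

For $i\ge1$, the function $\Delta_iz$ is a combination of $2^{i-1}$ tents of height one, supported on the dyadic intervals of length $2^{1-i}$. Its coefficients $\alpha_{i,s}$ satisfy

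$$\sum_s\alpha_{i,s}^2=2^{-i-1}\|(\Delta_iz)'\|_{L^2}^2.\tag{5}$$

We also write $\Delta_0z(x)=\alpha_{0,1}x$. In all cases, $\sum_s|\alpha_{i,s}|\le2^{|i-j|/4}$.

For $i=j-l$ with $0\le l\le j$, round each $\alpha_{i,s}$ toward zero to a multiple of $2^{-l}/N$. The resulting integer vector has at most $2^i$ entries and $\ell^1$-norm at most $2^{5l/4}N\le2^i8^l$. The rounded coefficients define a function $\hat z$ with $|\hat z-\Pi_jz|\le2/N$. By Eq. (4), the number of possible $\hat z$ is at most

$$\prod_{l\ge0}(4e\,8^l)^{2^{-l}N}\le e^{9N}.$$

For each dyadic interval $I$ of length $1/N$, let $r_I=\sup_I|z-\Pi_jz|$. Eq. (5) and the Cauchy–Schwarz inequality give

$$\sum_Ir_I\le\sqrt N\sum_{i>j}2^{-(i+1)/2}\,2^{(i-j)/4}<4.$$

Hence the integers $n_I=\lceil Nr_I\rceil$ sum to at most $5N$, and there are at most $(20e)^N\le e^{4N}$ choices for them. The graph of $z$ lies in the strip given by $|y-\hat z(x)|\le(2+n_I)/N$ for $x\in I$. Its area is at most $14/N$. □

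We apply Lemma 2 to each coordinate of $z$. The inputs with $\sigma_j(v)\le\sigma$ are then covered by at most $e^{13nN}$ tuples of $n$ strips. Given a tuple, we call a unit with $\ell_k\ge1$ *undecided* if $(x_k,y_k)$ lies in the strip of its channel, and *decided* otherwise. A decided unit gives the same response to all inputs covered by the tuple. The density bound gives

$$\Pr(\text{unit }k\text{ is undecided})\le7C_\rho\,\sigma/N.\tag{6}$$

Let $P(k)$ be the set of patterns $(h_1(v),\dots,h_k(v))$ for $v\in\overline{V^{\rm res}}$. Let $P(k,j)$ be the subset produced by the inputs with $\sigma_j(v)\le4^j/k$. These sets are independent of the Gaussian weights.

**Lemma 3** *There are constants $C_1,C_2>0$ such that, for all $k\ge1$ and $j\ge0$,*

$$\mathbb E|P(k,j)|\le(k+1)\exp(C_12^j),\qquad \mathbb E|P(k)|\le\exp(C_2\sqrt k).$$

**Proof of Lemma 3** Take $N=2^j$ and $\sigma=N^2/k$. The timers among the first $k$ units have at most $k+1$ joint responses. Thus a tuple with $U$ undecided units accounts for at most $(k+1)2^U$ patterns. By Eq. (6),

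$$\mathbb E\,2^U\le(1+7C_\rho N/k)^k\le e^{7C_\rho N}.$$

This gives the first bound with $C_1=13n+7C_\rho$. For the second, take the least $j$ with $4^j\ge Bk$. Then $P(k)=P(k,j)$ by Lemma 1, and $2^j\le2\sqrt{Bk}$. □

### Divergence of the series implies universality

We first bound the contribution of the late units, uniformly over all inputs.

**Lemma 4** *Let $m=1$. Almost surely, every sufficiently large $k=2^i$ satisfies*

$$\sup_{v\in\overline{V^{\rm res}}}\Big|\sum_{q>k}\gamma_q\xi_qh_q(v)\Big|\le\gamma_k^{1/8}.$$

**Proof of Lemma 4** Condition on the channels, delays, and thresholds. For each pattern in $P(2^{l+1})$, the sum over $2^l<q\le2^{l+1}$ is centered Gaussian with variance at most $2^l\gamma_{2^l}^2$. Take a union bound over the patterns and then the expectation. By Lemma 3, the probability that one of these sums exceeds $2\sqrt{C_2}\,\gamma_{2^l}2^{3l/4}$ in absolute value is at most

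$$2\exp\big(C_22^{(l+1)/2}-2C_22^{l/2}\big).$$

These probabilities are summable, so almost surely this happens for only finitely many $l$.

Monotonicity gives $\gamma_q\le\Gamma/q$. Hence $\gamma_{2^l}2^{3l/4}\le\gamma_k^{1/8}\Gamma^{7/8}2^{-l/8}$ for $l\ge i$. Summing over $l\ge i$ proves the claim for large $i$. □

The next proposition is the main step. We do not try to separate all pairs of inputs at the same scale. Each pair is separated at a scale where neither of its members is rough.

**Proposition 2** *There is a constant $C_3$ such that, almost surely, some integer $i_0$ has the following property. Let $J$ be a finite set of integers $i\ge i_0$ that satisfies*

$$\varphi(2^i)\ge2^{i/4}\quad(i\in J),\qquad\sum_{i\in J}\frac{\varphi(2^i)^4}{4^i}>C_3.\tag{7}$$

*If $v,v'\in\overline{V^{\rm res}}$ are separated by a unit $q$ with $16\varphi(q)\le\varphi(2^{\min J})$, then*

$$\|f(v)-f(v')\|\ge\exp\big(-\varphi(2^{\max J})/8\big).$$

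**Proof of Proposition 2** It suffices to consider the first output, so let $m=1$. Put $\eta=1/(128(C_1+1))$. We consider only integers $i$ with $\varphi(2^i)\ge2^{i/4}\ge1/\eta$. For such $i$, write $k=2^i$ and define $j=j(i)$ by

$$2^j\le\eta\varphi(k)<2^{j+1}.$$

By Lemma 3 and Markov's inequality, for large $i$,

$$|P(k,j)|\le(k+1)e^{(C_1+1)2^j}\le e^{\varphi(k)/64}\tag{8}$$

holds except with probability $e^{-2^j}$.

Condition on channels, delays, and thresholds for which Eq. (8) holds. Consider two patterns $s,s'\in P(k,j)$ that differ at some $q$ with $16\varphi(q)\le\varphi(k)$. The Gaussian variable $\sum_{l\le k}\gamma_l\xi_l(s_l-s'_l)$ has standard deviation at least $\gamma_k^{1/16}$. Its absolute value is therefore at most $3\gamma_k^{1/8}$ with probability at most $3e^{-\varphi(k)/16}$. The probability that this occurs for some such pair of patterns is at most $3e^{-\varphi(k)/32}$.

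Both failure probabilities are summable over the integers $i$ under consideration. We apply the Borel–Cantelli lemma and subtract the two tails using Lemma 4. Almost surely, for all large such $i$, we obtain

$$\max\{\sigma_{j(i)}(v),\sigma_{j(i)}(v')\}\le\frac{4^{j(i)}}{2^i}\quad\Longrightarrow\quad|f(v)-f(v')|\ge\gamma_{2^i}^{1/8}\tag{9}$$

for all $v,v'$ separated by a unit $q$ with $16\varphi(q)\le\varphi(2^i)$. Note that such a $q$ is less than $2^i$.

It remains to show that every pair $v,v'$ satisfies the premise of Eq. (9) for some $i\in J$. Suppose that a pair does not. For each value $j$ taken by $j(i)$ on $J$, let $i_j$ be the least $i\in J$ with $j(i)=j$. Then

$$\sum_{i\in J,\ j(i)=j}\frac{\varphi(2^i)^4}{4^i}\le\frac43\Big(\frac2\eta\Big)^4\frac{16^j}{4^{i_j}}\le\frac43\Big(\frac2\eta\Big)^4\big(\sigma_j(v)^2+\sigma_j(v')^2\big).$$

Summing over $j$ and using Lemma 1 contradicts Eq. (7) with $C_3=3B^2(2/\eta)^4$. □

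**Theorem 1** *Suppose that $\mathcal S=\infty$. For every $m\ge1$, the random threshold reservoir almost surely has the NSP and is universal, in both the BIT and RIT cases.*

**Proof of Theorem 1** Because $\varphi$ is non-negative and non-decreasing, $\mathcal S=\infty$ is equivalent to $\sum_i\varphi(2^i)^4/4^i=\infty$. The terms with $\varphi(2^i)<2^{i/4}$ have a finite sum. Hence sets $J$ that satisfy Eq. (7) exist with arbitrarily large $\min J$. By Proposition 2, almost surely every $q$ has a number $\delta_q>0$ such that

$$h_q(v)\ne h_q(v')\quad\Longrightarrow\quad\|f(v)-f(v')\|>\delta_q.\tag{10}$$

Almost surely, the points $(\tau_k,b_k)$ of each channel are also dense in $[0,\infty)\times[-1,1]$. Let $v\ne v'$. If their lengths differ, choose a timer whose delay lies strictly between the lengths. Otherwise $\bar v\ne\bar v'$, and we choose a unit whose threshold lies strictly between the two values that it reads. In either case, the chosen unit separates all pairs in a neighborhood of $(v,v')$. Eq. (10) now gives the NSP.

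Let $f^*$ be a target, scaled so that $\sup f^*-\inf f^*\le1$, and let $\varepsilon>0$. The pairs in $\overline X\times\overline X$ with $|f^*(v)-f^*(v')|\ge\varepsilon$ form a compact set, so finitely many of the above neighborhoods cover them. Proposition 1 applies with the least of the corresponding $\delta_q$. The Weierstrass theorem replaces $p_0$ with a polynomial on the bounded set $f(X)$. □

### Optimal rate of approximation

In this subsection, $X=V$. Let $\mathcal L$ be the set of targets with $|f^*(v)-f^*(v')|\le D(v,v')$. For any reservoir $g:V\to\mathbb R^m$, define

$$\Omega_g(\delta)=\sup\{D(v,v')\mid\|g(v)-g(v')\|\le\delta\},\qquad 
E_g(r)=\sup_{f^*\in\mathcal L}\ \inf_{\deg p\le r}\ \sup_V|f^*-p\circ g|.$$

The first quantity is the uncertainty about the input when the output is known with precision $\delta$. The second is the worst error of readouts of degree $r$.

**Theorem 2** *Let $\gamma_k=\exp(-c\sqrt k)$ with any $c>0$. As $\delta\to0$ and $r\to\infty$, the random threshold reservoir almost surely satisfies*

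$$\Omega_f(\delta)=O\big(1/\log(1/\delta)\big),\qquad E_f(r)=O(1/\log r).$$

*Conversely, every finite reservoir $g$ satisfies $\liminf_{\delta\to0}\Omega_g(\delta)\log(1/\delta)>0$ and $\liminf_{r\to\infty}E_g(r)\log r>0$.*

We use the following lemma.

**Lemma 5** *There is a constant $M$ such that, almost surely, the following holds for all large $N=2^j$. Any $v,v'\in V$ with $D(v,v')\ge M/N$ are separated by one of the first $N^2$ units.*

**Proof of Lemma 5** Use the tuples of strips with $\sigma=B$, which cover all inputs, and put $M=14C_\rho B+26n+1$. Consider two tuples that respectively cover inputs $v$ and $v'$ with $D(v,v')\ge M/N$. By Eqs. (3) and (6), a unit is decided by both tuples, with different responses, with probability at least $(26n+1)/N$. Such a unit separates all pairs covered by the two tuples.

There are at most $e^{26nN}$ pairs of tuples. Hence the probability that one of the pairs under consideration has no such unit among the first $N^2$ is at most $e^{-N}$. The Borel–Cantelli lemma completes the proof. □

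**Proof of Theorem 2** Every term $\varphi(2^i)^4/4^i$ equals $c^4$. For large $N=2^j$, apply Proposition 2 to the set $J$ of $\lfloor C_3/c^4\rfloor+1$ consecutive integers starting at $2j+8$. It shows that inputs separated by a unit $q\le N^2$ have outputs at distance at least $e^{-C_4N}$, for a constant $C_4$. By Lemma 5, $\Omega_f(\delta)\le M/N$ whenever $\delta<e^{-C_4N}$. This proves the first upper bound.

For $f^*\in\mathcal L$, Proposition 1 gives a $(1/\delta)$-Lipschitz readout with error at most $\Omega_f(\delta)$. By Jackson's theorem, a polynomial of degree at most $r$ approximates this readout within $O(1/(\delta r))$ on a cube that contains $f(V)$. Taking $\delta=r^{-1/2}$ proves the second upper bound.

The lower bounds follow from the classical packing argument [14]. For $N\ge8$, the Varshamov–Gilbert bound gives at least $2^{N/8}$ words $\omega\in\{0,1\}^N$ with mutual Hamming distances at least $N/8$. Divide $[0,1]$ into equal intervals $I_1,\dots,I_N$ and set

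$$v_\omega(-\tau)=a_0+a_1\sum_{s=1}^N\omega_s\operatorname{dist}(\tau,\mathbb R\setminus I_s).$$

These inputs belong to $V$, and their mutual $D$-distances are at least $c'/N$ for a constant $c'>0$.

The set $g(V)$ is covered by $O(\delta^{-m})$ sets of diameter $\delta$. For a suitable $N=O(\log(1/\delta))$, two of the points $g(v_\omega)$ lie in the same set. This gives $\Omega_g(\delta)\ge c'/N$.

Next, take $N=O(\log r)$ with $2^{N/8}>(r+1)^m$. By counting dimensions, a nonzero vector $(\mu_\omega)$ satisfies $\sum_\omega\mu_\omega p(g(v_\omega))=0$ for all $p$ of degree at most $r$. The values $f^*(v_\omega)=c'\operatorname{sign}(\mu_\omega)/(2N)$ extend to a member of $\mathcal L$ by McShane's formula. Pairing $f^*-p\circ g$ with $(\mu_\omega)$ gives $E_g(r)\ge c'/(2N)$. □

Faster decay preserves universality but wastes output precision. By Lemma 3 and the Borel–Cantelli lemma, almost surely $|P(k)|\le e^{2C_2\sqrt k}$ for all large $k=2^i$. Hence two inputs $v_\omega$ with $N=O(\sqrt k)$ share their first $k$ responses. By Lemma 4, their outputs differ by at most $2\sqrt m\,\gamma_k^{1/8}$. Thus $\Omega_f(\delta)\log(1/\delta)$ is unbounded whenever $\varphi(k)/\sqrt k\to\infty$. In particular, geometric gains are not optimal.

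## Reservoirs with slowly decaying gains

We now assume that $\mathcal S<\infty$. In the first subsection, we show that changing an input on an arbitrarily short interval moves the output over a set with nonempty interior. In the second, we deduce that every nonconstant target is lost.

### Local perturbations fill an open set of outputs

We call $v\in V$ *flexible* if $v=(1-\varepsilon)v^\circ+\varepsilon a_0$ for some $v^\circ\in V$ and $\varepsilon\in(0,1]$. For a nonempty bounded open interval $I\subset(-\infty,0)$, let $V(v,I)$ be the set of $\tilde v\in V$ that agree with $v$ outside $I$, and let

$$Z(v,I)=\{f(\tilde v)-f(v)\mid\tilde v\in V(v,I)\}\subset\mathbb R^m.$$

**Proposition 3** *Suppose that $\mathcal S<\infty$. For each flexible $v$ and each $I$, the set $Z(v,I)$ almost surely has nonempty interior.*

The proof uses a converse to Lemma 1: any square-summable amount of roughness can be realized under a fixed Lipschitz bound. We prove it after the proposition.

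**Lemma 6** *Let $N_j=16^j$, and let $s_j\ge0$ satisfy $\sum_js_j^2<\infty$. There is a random $1$-Lipschitz function $y:[0,1]\to\mathbb R$ with $y(0)=y(1)=0$ such that, for all large $j$,*

$$\sup_{y_*\in L^1[0,1]}\Pr\big(\|y-y_*\|_{L^1}<s_j/N_j\big)\le e^{-N_j/16}.$$

**Proof of Proposition 3** We first show that $Z(v,I)$ almost surely has positive Lebesgue measure. We may assume that $I=(-t-T,-t)$ with $T\le1$. For a $1$-Lipschitz function $y$ that vanishes outside $(0,1)$, define

$$v_y(-\tau)=v(-\tau)+\varepsilon T\,y\big((\tau-t)/T\big)\,a_1.$$

Because $v$ is flexible and $V$ is convex, $v_y\in V(v,I)$. Because $\rho$ is continuous and positive, $D(v_y,v_{\tilde y})\ge c\|y-\tilde y\|_{L^1}$ for a constant $c>0$.

For $k\ge2$, put $\psi(k)=m\varphi(k)+2\log k$, and let $j(k)$ be the least $j$ with $N_j\ge16\psi(k)$. Then $j(k)$ is non-decreasing and unbounded, and $N_{j(k)}<256\psi(k)$. If $j$ is a value of $j(\cdot)$, let $k_j$ be the least $k$ with $j(k)=j$ and set $s_j=N_j^2/(ck_j)$. Otherwise set $s_j=0$. The assumption $\mathcal S<\infty$ gives

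$$c^2\sum_js_j^2\le2\sum_{j:\,s_j>0}N_j^4\sum_{k\ge k_j}\frac1{k^3}\le4\sum_{k\ge2}\frac{N_{j(k)}^4}{k^3}<\infty.$$

Let $y$ and $\tilde y$ be independent copies of the function in Lemma 6, independent of the reservoir. Let $\kappa$ be the first unit that separates $v_y$ and $v_{\tilde y}$. For large $k$ and $j=j(k)$, Lemma 6 and Eq. (3) give

$$\Pr(\kappa\ge k)\le e^{-N_j/16}+e^{-(k-1)cs_j/N_j}\le e^{-N_j/16}+e^{-N_j/2}\le2e^{-\psi(k)}=\frac{2\gamma_k^m}{k^2}.$$

Hence $\kappa$ is almost surely finite and $\mathbb E\,\gamma_\kappa^{-m}<\infty$.

Let $\nu$ be the law of $f(v_y)-f(v)$ for a fixed reservoir, and let $\hat\nu$ be its Fourier transform. Conditional on everything except the weights, $f(v_y)-f(v_{\tilde y})$ has independent centered Gaussian coordinates with variance at least $\gamma_\kappa^2$. Therefore

$$\mathbb E\int_{\mathbb R^m}|\hat\nu(\omega)|^2d\omega\le\mathbb E\int_{\mathbb R^m}e^{-\gamma_\kappa^2\|\omega\|^2/2}d\omega=(2\pi)^{m/2}\,\mathbb E\,\gamma_\kappa^{-m}<\infty.$$

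By Plancherel's theorem, $\nu$ almost surely has a density. It is carried by the analytic set $Z(v,I)$, which thus has positive measure.

Finally, choose disjoint open subintervals $I_1,I_2\subset I$. Perturbations on $I_1$ and $I_2$ can be combined into one element of $V(v,I)$. Their effects on $f$ add, because each unit reads the input at no more than one time. Hence $Z(v,I)\supset Z(v,I_1)+Z(v,I_2)$. By the Steinhaus theorem, the sum of two sets of positive measure has nonempty interior. □

**Proof of Lemma 6** Put $\alpha_j=48\sup_{i\ge j}2^{j-i}s_i$. Then $\alpha_j\ge48s_j$, $\alpha_{j+1}\le2\alpha_j$, and $\sum_j\alpha_j^2<\infty$. Choose $j_0\ge1$ with $\sum_{j\ge j_0}\alpha_j^2\le1/8$.

We construct functions $y_j$ that are affine on each interval of the grid with mesh $1/N_j$, starting from $y_{j_0}=0$. Call such an interval $Q$ *active* if the slope of $y_j$ on $Q$ has absolute value at most $1/2$. With new independent uniform signs $\epsilon_Q$, set

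$$y_{j+1}(x)=y_j(x)+\alpha_j\sum_{Q\text{ active}}\epsilon_Q\operatorname{dist}(x,\mathbb R\setminus Q).$$

Slopes change only on active intervals, and $\alpha_j\le1/2$. Thus every $y_j$ is $1$-Lipschitz. The uniform limit $y$ vanishes at $0$ and $1$, and

$$\|y-y_{j+1}\|_\infty\le\sum_{l\ge1}\frac{2^l\alpha_j}{2\cdot16^lN_j}=\frac{\alpha_j}{14N_j}.\tag{11}$$

The derivatives of the successive increments are orthogonal in $L^2[0,1]$, so $\|y_j'\|_{L^2}^2\le1/8$. By Chebyshev's inequality, at least $N_j/2$ intervals are active at step $j$.

Fix $y_*$ and condition on $y_j$. On an active interval $Q$, the two choices of $y_{j+1}$ have $L^1$-distance $\alpha_j/(2N_j^2)$. We designate a sign for which $\int_Q|y_{j+1}-y_*|\ge\alpha_j/(4N_j^2)$. If this sign is drawn, Eq. (11) gives $\int_Q|y-y_*|\ge\alpha_j/(6N_j^2)$, whatever the later signs are.

By Hoeffding's inequality, at least $N_j/8$ of the first $N_j/2$ active intervals receive their designated sign, except with probability $e^{-N_j/16}$. In that case, $\|y-y_*\|_{L^1}\ge\alpha_j/(48N_j)\ge s_j/N_j$. □

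### No nonconstant target can be approximated

Along a line segment of inputs, a target varies continuously, whereas the output in Eq. (2) varies only by jumps. A readout that behaves like the Cantor function can reconcile these two facts along one segment. The next lemma shows that it cannot do so along an open family of translates.

**Lemma 7** *Let $Y(\beta)=\sum_k\zeta_kH_k(\beta)$, where $\zeta_k\in\mathbb R^m$, $\sum_k\|\zeta_k\|<\infty$, and each $H_k:[0,1]\to\{0,1\}$ is monotone. Let $p:\mathbb R^m\to\mathbb R$ be bounded and Lebesgue measurable, and let $O\subset\mathbb R^m$ be nonempty and open. If $\beta\mapsto p(Y(\beta)+z)$ is continuous for every $z\in O$, then $p(Y(0)+z)=p(Y(1)+z)$ for almost every $z\in O$.*

**Proof of Lemma 7** Let $\chi$ be smooth with compact support in $O$. The function $\tilde p(x)=\int p(x+z)\chi(z)\,dz$ is Lipschitz, with some constant $L$. By dominated convergence, $G=\tilde p\circ Y$ is continuous.

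Fix $k$, and choose $0=\beta_0<\dots<\beta_r=1$ so that $H_1,\dots,H_k$ are constant on each interval $(\beta_{l-1},\beta_l)$. Each remaining $H_q$ has total variation at most one. Hence, for small $\epsilon>0$,

$$\sum_{l=1}^r|G(\beta_l-\epsilon)-G(\beta_{l-1}+\epsilon)|\le L\sum_{q>k}\|\zeta_q\|.$$

Letting $\epsilon\to0$ and then $k\to\infty$ gives $G(0)=G(1)$. Because $\chi$ is arbitrary, the claim follows. □

We apply Lemma 7 along the two kinds of paths that were used in [4] to prove that the input space is connected: linear interpolation and change of length.

**Theorem 3** *Suppose that $\mathcal S<\infty$. For every $m\ge1$, the following holds almost surely in both the BIT and RIT cases. Every target that is a uniform limit on $X$ of functions $p_i\circ f$, with arbitrary readouts $p_i:\mathbb R^m\to\mathbb R$, is constant.*

**Proof of Theorem 3** Choose a countable set $W$ of flexible inputs with two properties:

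(a) The members of $W$ that equal $a_0$ on some half-line $(-\infty,-t]$ are dense in $V$.

(b) The restrictions $v^{[t]}$, where $t>0$ and $v\in W$ is constant on $(-\infty,-t]$, are dense in $V^{\rm res}$.

To obtain (a), join an input to $a_0$ by a line segment in the distant past, and then contract it slightly toward $a_0$. To obtain (b), contract the extension of an input of positive length. Separability allows $W$ to be countable.

We fix a reservoir for which $Z(v,I)$ has nonempty interior for all $v\in W$ and all $I$ with rational endpoints. By Proposition 3, this event has probability one. It does not depend on the target.

Let $f^*$ be a target as in the statement. It takes equal values on inputs with equal outputs, so $f^*=p\circ f$ on $X$ for some function $p$. Set $p=0$ outside $f(X)$. Then $p$ is bounded. It is Lebesgue measurable because $f(X)$ and the sets $f(\{v\in X\mid f^*(v)>s\})$ are analytic.

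First, we show that $f^*$ is constant on $V$. Let $v_0,v_1\in W$ both equal $a_0$ on $(-\infty,-t]$, and put $v_\beta=(1-\beta)v_0+\beta v_1$. For an integer $s>t$, let $I=(-s-1,-s)$. Let $T=\infty$ in the BIT case and $T=s+1$ in the RIT case. For $\tilde v\in V(v_0,I)$, let $\tilde v_\beta\in V$ agree with $\tilde v$ on $I$ and with $v_\beta$ elsewhere. Eq. (2) gives

$$f\big(\tilde v_\beta^{[T]}\big)=f\big(v_\beta^{[T]}\big)+\big(f(\tilde v)-f(v_0)\big).$$

Each $h_k(v_\beta^{[T]})$ is monotone in $\beta$, and $f^*(\tilde v_\beta^{[T]})$ is continuous in $\beta$. Thus Lemma 7 applies with $Y(\beta)=f(v_\beta^{[T]})$ and with $O$ the interior of $Z(v_0,I)$. It yields some $\tilde v$ with $f^*(\tilde v_0^{[T]})=f^*(\tilde v_1^{[T]})$. As $s\to\infty$, these two inputs converge to $v_0$ and $v_1$. Hence $f^*(v_0)=f^*(v_1)$, and (a) shows that $f^*$ is constant on $V$. This proves the BIT case.

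Second, consider the RIT case. Let $v\in W$ be constant on $(-\infty,-t]$ with $t>0$. Take a finite $t'>t$ and an interval $I\subset(-t,0)$ with rational endpoints, and put $t_\beta=(1-\beta)t+\beta t'$. For $\tilde v\in V(v,I)$,

$$f\big(\tilde v^{[t_\beta]}\big)=f\big(v^{[t_\beta]}\big)+\big(f(\tilde v)-f(v)\big).$$

Only the timers depend on $\beta$, and they are monotone. Lemma 7 yields some $\tilde v\in V(v,I)$ with $f^*(\tilde v^{[t]})=f^*(\tilde v^{[t']})$. We have $\|\tilde v-v\|_\infty\le K|I|$. Letting $|I|\to0$ and then $t'\to\infty$ gives $f^*(v^{[t]})=f^*(v)$. By (b) and the first part, $f^*$ is constant. □

## Conclusion

We asked whether a universal finite reservoir can be generated at random. For the random threshold reservoir, the set of approximable targets is almost surely either the whole target class or the set of constants, and the series (1) decides which. The criterion does not depend on the number of outputs, the input dimension, the speed limit $K$, or the delay density within the stated class. The gains $\exp(-c\sqrt k)$ lie on the universal side for every $c>0$. With these gains, deliberate design of a finite reservoir cannot improve the order of either the resolution or the approximation error.

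The reservoir has no feedback. If two inputs in $V$ agree on $[-T,0]$, their outputs differ by at most $\sum_{\tau_k>T}\gamma_k\|\xi_k\|$, which tends to zero as $T\to\infty$. Hence universality does not require chaos in the sense of amplifying past differences.

The model has infinitely many internal units, which the definition of a finite reservoir in [4] permits. The test (1) is proved only for this model, and the corresponding question for random reservoirs with recurrent connections remains open.
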